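\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Od}{\mathbb O(d)}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\F}{_{\mathrm F}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\err}{err}
\title{\bf The Exact Worst-Case Rate of the Posterior Spectral Embedding for Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The posterior spectral embedding of Xie and Xu estimates the latent positions of a random dot product graph from the Bernoulli likelihood, with independent priors whose density is bounded above and below on the nonnegative part of the unit ball. It attains the minimax rate $1/n$ when the edge probabilities stay away from zero and one. We determine how far this can be extended. Fix the dimension $d$, and consider well-conditioned latent positions whose edge probabilities are at least $\delta$, where $\delta$ is below a small constant and may depend on $n$ or vanish. Put $\delta_n=\max(\delta,1/n)$. For every such prior, the worst-case mean squared error of the posterior and of its point estimator has exact order
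\[
\frac1n\quad(d\le2),\qquad
\frac{1+\log_+\{1/(\sqrt n\,\delta_n)\}}{n}\quad(d=3),\qquad
\frac{\log(1/\delta_n)}{n}\quad(d\ge4).
\]
The minimax rate is $1/n$ throughout, and it is attained by the Gaussian pseudo-posterior, for which only the rate $(\log n)/n$ was proved by Xie and Xu. The lower bounds come from explicit stochastic block models in which the posterior misplaces a few vertices in order to gain prior volume for the others. For $d\ge4$, these models make the posterior inconsistent in the two-to-infinity norm even under all the hypotheses of the original optimality theorem.
\end{abstract}

\section{Introduction}

Latent position models describe a network by attaching an unobserved vector to each vertex. In the \emph{random dot product graph} (Young and Scheinerman, 2007), two vertices are joined with probability equal to the inner product of their vectors. The model contains the positive semidefinite stochastic block models, and it is usually fitted by the \emph{adjacency spectral embedding} (Sussman et al., 2014). Athreya et al.\ (2018) survey the theory.

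Spectral methods do not use the Bernoulli likelihood. Xie and Xu (2020) therefore studied the exact posterior distribution, which they called the \emph{posterior spectral embedding}. They proved that it contracts at the minimax rate $1/n$ if the latent positions are well conditioned and all edge probabilities lie in $[\delta,1-\delta]$ for a fixed $\delta>0$. For a pseudo-posterior built on a Gaussian likelihood they obtained the slower rate $(\log n)/n$. Later work developed efficient one-step estimators (Xie and Xu, 2023) and Bernstein--von Mises theorems for a surrogate likelihood (Wu and Xie, 2022). The latter paper keeps a fixed $\delta$, up to a global sparsity factor, and notes that the shape of the exact posterior had not been characterized. Loyal (2025) extended the Gaussian approach to dynamic graphs, again with a logarithmic factor. Yan and Levin (2023) proved minimax lower bounds for the worst vertex, and Taing and Levin (2026) analysed spectral embeddings of the wrong dimension.

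The condition involving $\delta$ excludes any graph with two communities that rarely interact. Spectral methods do not need it, and one might expect it to be a convenience of the proof. We show that half of it is. The upper bound $1-\delta$ can always be dropped. The lower bound can be dropped when $d\le2$, can be relaxed to order $n^{-1/2}$ and no further when $d=3$, and cannot be relaxed at all when $d\ge4$. More precisely, we find the order of the worst-case risk as a function of $n$ and $\delta$ in each fixed dimension. The comparison between the two Bayesian methods is then reversed. For $d\ge3$ and unrestricted edge probabilities, the exact posterior loses a factor $\log n$ and the Gaussian pseudo-posterior does not. For $d\ge4$ we also show that, with $\delta$ fixed and small, the exact posterior can place individual vertices at a constant distance from their true positions. To our knowledge these are the first lower bounds showing that this posterior can be suboptimal.

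The cause is the nonnegative orthant. The likelihood is invariant under rotations, but the support of the prior is not, and some orientations of the same configuration have much more prior volume around them than others. If only a few vertices prevent the most favourable orientation, the posterior adopts it and misplaces them. The principle that a posterior prefers the parameters with the largest nearby volume is central to singular learning theory (Watanabe, 2009). It has been developed for nonnegative matrix factorizations of fixed size by Hayashi and Watanabe (2017) and Hayashi et al.\ (2026). Here the number of parameters grows with the graph, and the preference is strong enough to overrule the data. Our construction for $d\ge4$ uses the idea of infinitesimal rigidity for nonnegative factorizations (Krone and Kubjas, 2021). The upper bound follows the testing method of Ghosal and van der Vaart (2007), with new volume estimates that remain valid when edge probabilities reach zero or one.

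Section 2 fixes the model. Section 3 states the rates, and Section 4 presents the block models behind the lower bound. Section 5 treats the Gaussian pseudo-posterior, and Section 6 discusses limitations. All proofs are in the supplementary material.

\medskip\noindent\textbf{Notations:} We write $|x|$ for the Euclidean norm, $x\cdot y$ for the inner product, $e_k$ for the coordinate vectors and $\one$ for the vector of ones. The Frobenius and spectral norms are $\|\cdot\|\F$ and $\|\cdot\|_2$, and $\|\cdot\|_{2\to\infty}$ is the largest row norm. The orthogonal group is $\Od$, Lebesgue measure is $\vol$, and $\log_+=\max(\log,0)$. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may change from line to line. They depend only on $d$, on the parameter $\lambda$ below and on the prior, never on $n$, $\delta$ or the true positions. The same applies to the threshold in ``for large $n$''. Theorem numbers of Xie and Xu (2020) refer to their preprint of April 2019.

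\section{Preliminaries}

Fix $d\ge1$ and let $\X=\{x\in\R^d:|x|\le1,\ x\ge0\}$. For a matrix $X\in\X^n$ with rows $x_1,\dots,x_n$, the symmetric adjacency matrix $Y$ has independent entries $y_{ij}\sim\mathrm{Bernoulli}(x_i\cdot x_j)$, $i\le j$. The true matrix $X_0$ has rows $z_1,\dots,z_n$, and we write $P_0=X_0X_0\T=(p_{ij})$. Probability and expectation under $X_0$ are $\Pb_0$ and $\E_0$. The loss is
\[
\ell(X,X_0)=\frac1n\dist^2(X,X_0),\qquad \dist(X,X_0)=\min_{W\in\Od}\|XW-X_0\|\F .
\]
Under the prior $\Pi$, the rows are independent with a fixed density bounded away from $0$ and $\infty$ on $\X$. The posterior spectral embedding is $\Pi(\cdot\mid Y)$. Its point estimator is $\widehat X=\widehat U\widehat S^{1/2}$, where $\widehat S$ and $\widehat U$ contain the $d$ leading eigenvalues and eigenvectors of
$\widetilde P=\int XX\T\,\Pi(\mathrm dX\mid Y)$.

Theorems 3 and 4 of Xie and Xu (2020) give the rate $1/n$ for the posterior and for $\widehat X$ under the hypotheses
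\begin{equation}\label{XX}
n^{-1}X_0\T X_0\to\Delta\succ0,\qquad \delta\le p_{ij}\le1-\delta\ \text{ for all $i,j$ and a fixed }\delta>0 .
\end{equation}
We work with the classes
\[
\Theta_n(\lambda,\delta)=\Big\{X_0\in\X^n:\ X_0\T X_0\succeq\lambda nI,\ \ \min_{i,j}p_{ij}\ge\delta\Big\},
\]
where $\lambda>0$ is fixed and $\delta\in[0,1]$ may depend on $n$. The following benchmark is standard, and Appendix B proves it in the form we need.

\begin{proposition}\label{minimax}
There is $c_d>0$, depending only on $d$, such that for $0<\lambda\le c_d$, $0\le\delta\le c_d$ and large $n$, the minimax risk over $\Theta_n(\lambda,\delta)$ under the loss $\ell$ is of order $1/n$. The lower bound includes randomized estimators, and the adjacency spectral embedding attains the upper bound.
\end{proposition}

\section{The Rate of the Posterior Spectral Embedding}

Let $\delta_n=\max(\delta,1/n)$ and define
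\[
L=L_{n,d}(\delta)=
\begin{cases}
1,&d\le2,\\
1+\log_+\{1/(\sqrt n\,\delta_n)\},&d=3,\\
1+\log(1/\delta_n),&d\ge4 .
\end{cases}
\]
In every case $1\le L\le1+\log n$. The first theorem allows edge probabilities equal to one and, when $\delta=0$, equal to zero.

\begin{theorem}\label{upper}
Let $d\ge1$ and $\lambda>0$. For large $n$, all $\delta\in[0,1]$ and all $X_0\in\Theta_n(\lambda,\delta)$,
\[
\E_0\,\Pi\{\ell(X,X_0)>CL/n\mid Y\}\le2e^{-n},\qquad
\E_0\,\ell(\widehat X,X_0)\le CL/n .
\]
\end{theorem}

The main result is that $L$ cannot be replaced by anything of smaller order.

\begin{theorem}\label{exact}
Let $d\ge1$. There is $c_d>0$, depending only on $d$, such that for $0<\lambda\le c_d$ and large $n$, uniformly in $0\le\delta\le c_d$,
\[
\sup_{X_0\in\Theta_n(\lambda,\delta)}\E_0\int\ell(X,X_0)\,\Pi(\mathrm dX\mid Y)
\ \asymp\
\sup_{X_0\in\Theta_n(\lambda,\delta)}\E_0\,\ell(\widehat X,X_0)
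\ \asymp\ \frac{L_{n,d}(\delta)}n .
\]
\end{theorem}

Thus the method is rate optimal on these classes exactly when $d\le2$, or $d=3$ and $\delta\gtrsim n^{-1/2}$, or $d\ge4$ and $\delta\gtrsim1$.

\begin{remark}
For fixed $\delta$, Theorem \ref{exact} agrees with the rate of Xie and Xu (2020). It shows, however, that for $d\ge4$ the constant in their theorem cannot be bounded in terms of the prior and the smallest eigenvalue of $\Delta$. It must grow like $\log(1/\delta)$. Their prior mass calculation already contains a term in $\log\delta$, and Theorem \ref{exact} shows that such a term is unavoidable.
\end{remark}

\section{Application: Stochastic Block Models}

The lower bound is attained by block models, and the excess error sits on a few vertices. For a set $J$ of vertices, let
\[
\err_J(X)=\frac1n\sum_{i\in J}\sum_{j=1}^n(x_i\cdot x_j-p_{ij})^2 .
\]
This quantity involves no choice of rotation. If the rows of $X$ have norm at most one, then
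\begin{equation}\label{errloss}
\err_J(X)\le4\dist^2(X,X_0),\qquad
\err_J(X)\le4|J|\min_{W\in\Od}\|XW-X_0\|_{2\to\infty}^2 .
\end{equation}
This applies to $\widehat X$ as well, because $\widehat X\widehat X\T\preceq\widetilde P$.

\begin{theorem}\label{lower}
Let $d\ge3$. There are $\lambda_d>0$, depending only on $d$, and $c,L_0>0$ with $cL_0\ge1$, depending on $d$ and the prior, with the following property. Suppose that $n$ is large, $L_{n,d}(\delta)\ge L_0$, and $K$ is an integer with $1\le K\le cL_{n,d}(\delta)$. Then the block model described below lies in $\Theta_n(\lambda_d,\delta)$, has all $p_{ij}\le1-\delta$, and has a set $J$ of $dK$ vertices such that
\[
\E_0\,\Pi\{\err_J(X)<cK\mid Y\}\le4e^{-n},\qquad
\Pb_0\{\err_J(\widehat X)<cK\}\le4e^{-n/2}.
\]
\end{theorem}

\begin{example}[The block model]
Put $t=16\delta_n$, which is small when $L_0$ is large. There are $d$ \emph{small} blocks of $K$ vertices each, at the positions
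\[
u_k=(1-2dt)e_k+t\one,\qquad k=1,\dots,d .
\]
Their union is $J$. The other vertices form \emph{large} blocks $I_a$, of sizes $n_a$, at positions $w_a/4$.

For $d=3$ there are three large blocks, of sizes as equal as possible, with
\[
w_1=(0,0,1),\qquad w_2=(1,1,t),\qquad w_3=(1,0,1).
\]
For $d=4$ there are six, with
\[
\begin{aligned}
w_1&=(0,0,1,1),& w_2&=(1,1,t,0),& w_3&=(t,t,1,0),\\
w_4&=(1,1,0,1),& w_5&=(1,0,0,1),& w_6&=(1,0,1,0).
\end{aligned}
\]
For $d\ge5$, pad these six vectors with zeros and add $w_1+e_k$, $w_3+e_k$ and $w_4+e_k$ for $5\le k\le d$. When $d\ge4$, each large block other than $I_1$ has $\lfloor n/(16d^2)\rfloor$ vertices, and $I_1$ contains the rest.
\end{example}

The mechanism is easiest to see when $d=3$ and $t$ is of order $1/n$. A vertex of $I_1$ must be almost orthogonal to $w_2$. Its first two coordinates are nonnegative, so both are confined to intervals of length about $1/n$. Turn the configuration by $45$ degrees about the third axis, so that $w_2$ lies next to the first axis. Now only the first coordinate is so confined, and the second can vary by $n^{-1/2}$. The prior volume grows by $\exp(cn\log n)$. The turn pushes a small block out of the orthant, but putting that block in a wrong place costs only $\exp(CnK)$ in likelihood. For $d\ge4$, a rigidity property keeps two coordinates confined even when $t$ is a constant.

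Taking $K=1$ gives the following consequence of \eqref{errloss}.

\begin{corollary}\label{rowwise}
Let $d\ge4$. For every prior as in Section 2, there are $c>0$ and a sequence of stochastic block models satisfying \eqref{XX} such that
\[
\E_0\,\Pi\Big\{\min_W\|XW-X_0\|_{2\to\infty}\ge c\ \Big|\ Y\Big\}\to1,\qquad
\Pb_0\Big\{\min_W\|\widehat XW-X_0\|_{2\to\infty}\ge c\Big\}\to1 .
\]
\end{corollary}

By contrast, the adjacency spectral embedding of a dense, well-conditioned graph is consistent in this norm; see Lyzinski et al.\ (2014) and Athreya et al.\ (2018).

\section{Comparison with the Gaussian Spectral Embedding}

The \emph{Gaussian spectral embedding} of Xie and Xu (2020) is the distribution on $\R^{n\times d}$ given by
\[
\Pi_G(\mathrm dX\mid Y)\propto\exp\Big(-\frac12\|Y-XX\T\|\F^2-\frac{\|X\|\F^2}{2s^2}\Big)\,\mathrm dX,
\]
with $s>0$ fixed. For fixed $d$ and Bernoulli edges, the logarithm in their Theorem 6 can be removed by a short volume comparison.

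\begin{proposition}\label{gauss}
Let $d\ge1$ and $\lambda>0$. For large $n$ and all $X_0\in\Theta_n(\lambda,0)$,
\[
\E_0\,\Pi_G\{\ell(X,X_0)>C/n\mid Y\}\le2e^{-n}.
\]
\end{proposition}

So for $d\ge3$, $\delta=0$ and $K\asymp\log n$, there is a single block model on which $\Pi_G(\cdot\mid Y)$ has error $O(1/n)$ and the exact posterior has error of order $(\log n)/n$.

\section{Discussion}

The lower bounds are worst-case statements. Their constants come partly from compactness, so they do not say at which sample sizes the effect becomes visible. They use both the shape of $\X$ and the two-sided bound on the prior density, and they do not apply to every Bayesian method. We keep $\lambda$ fixed, which excludes uniformly sparse graphs. Finally, a misplaced block may remain separated from all the other blocks, so Theorem \ref{lower} does not determine how many vertices $K$-means misclusters.

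\clearpage
\begin{center}\Large\bf Supplementary Material\end{center}
\appendix

Throughout, $n$ is large and $X_0\in\Theta_n(\lambda,\delta)$. The prior density of $X$ lies between $e^{-Cn}$ and $e^{Cn}$ on $\X^n$. We write $q_{ij}=x_i\cdot x_j$ and use the convention $0/0=0$.

\section{Some useful inequalities}

Lemma 5.4 of Tu et al.\ (2016) states that $\|XX\T-P_0\|\F^2\ge2(\sqrt2-1)\lambda_{\min}(X_0\T X_0)\dist^2(X,X_0)$ for every $X\in\R^{n\times d}$. Hence
\begin{equation}\label{tu}
\dist^2(X,X_0)\lesssim n^{-1}\|XX\T-P_0\|\F^2 .
\end{equation}
The group $\Od$ has an $\epsilon$-net of size at most $(C/\epsilon)^{d^2}$ for $\epsilon\le1$. Using such a net and the volume of a Euclidean ball, we get
\begin{equation}\label{ball}
\vol\{X:\dist(X,X_*)\le r\}\le(Cr/\sqrt n)^{nd}\qquad(X_*\in\X^n,\ r\ge1/n).
\end{equation}

For $v\ge0$, let $\varphi_v(s)=s^2/(v+|s|)$. This function is even and convex. It satisfies $\varphi_v(s)\le\min(|s|,s^2/v)$, and $a\varphi_v(s)\le\varphi_v(as)\le a^2\varphi_v(s)$ for $a\ge1$. Moreover,
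\begin{equation}\label{phi}
\varphi_v(s+s')\le2\varphi_v(s)+2\varphi_v(s'),\qquad |s|\le\varphi_v(s)+\sqrt{v\varphi_v(s)} .
\end{equation}
The second inequality follows by solving the quadratic equation for $|s|$. Put $v(p)=\min(p,1-p)$ and $\Hel^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$.

\begin{lemma}\label{scalar}
Let $p,q,q'\in[0,1]$ and $\varphi=\varphi_{v(p)}$. Then:
\begin{enumerate}
\item[(i)] $\Hel^2(p,q)\asymp\varphi(q-p)$;
\item[(ii)] $\Hel^2(q,q')\lesssim\varphi(q'-q)+\{\varphi(q'-q)\varphi(q-p)\}^{1/2}$;
\item[(iii)] if $q\ge p/4$ and $1-q\ge(1-p)/4$, then $(q-p)^2/\{q(1-q)\}\le16\varphi(q-p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $(\sqrt p+\sqrt q)^2\asymp p+|q-p|$ and the same relation for $1-p$ and $1-q$. In (ii), if $v(q)\ge v(p)/2$, apply (i) with base point $q$. Otherwise $|q-p|\ge v(p)/2$, so $v(p)\le6\varphi(q-p)$. Then use $\Hel^2(q,q')\lesssim|q'-q|$ and \eqref{phi}. In (iii), $v(p)+|q-p|\le8\min(q,1-q)$.
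\end{proof}

Write $\varphi_{ij}=\varphi_{v(p_{ij})}$ and define
\[
\Phi(X)=\sum_{i,j}\varphi_{ij}(q_{ij}-p_{ij}),\qquad
\chi(X)=\sum_{i\le j}\frac{(q_{ij}-p_{ij})^2}{q_{ij}(1-q_{ij})} .
\]
On $\X^n$ we have $\Phi(X)\ge\frac12\|XX\T-P_0\|\F^2$, and therefore
\begin{equation}\label{phidist}
\dist^2(X,X_0)\lesssim\Phi(X)/n .
\end{equation}
Let $\mathcal L(X)$ be the likelihood ratio of $X$ to $X_0$, and let $D_n=\int\mathcal L\,\mathrm d\Pi$. The next lemma is a standard device; compare Ghosal and van der Vaart (2007) and, for its use in lower bounds, Castillo (2008).

\begin{lemma}\label{evidence}
Suppose $\Pi(T)>0$ and $\chi\le a$ on $T$. Then $D_n\ge\Pi(T)e^{-a-n}$ with $\Pb_0$-probability at least $1-e^{-n}$. Consequently, for every measurable $S$,
\[
\E_0\Pi(S\mid Y)\le e^{-n}+e^{a+n}\,\Pi(S)/\Pi(T).
\]
\end{lemma}
\begin{proof}
By independence, $\E_0\mathcal L(X)^{-1}\le e^{\chi(X)}$. Jensen's inequality gives
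$\E_0\{\Pi(T)/D_n\}\le\int\E_0\mathcal L(X)^{-1}\,\Pi(\mathrm dX\mid T)\le e^a$.
Apply Markov's inequality. The second assertion follows because $\E_0\mathcal L(X)\le1$.
\end{proof}

\section{Proof of the Minimax Bounds}

\begin{proof}[Proof of Proposition \ref{minimax}]
Let the rows of $X_*$ cycle through the vectors $(e_k+\one)/(4\sqrt d)$. For a suitable $c_d$, the cube $\mathcal Q=X_*+[0,n^{-1/2}]^{n\times d}$ lies in $\Theta_n(c_d,c_d)$. On $\mathcal Q$, the likelihood ratio to $X_*$ has second moment at most $e^{Cn}$ under $X_*$. Let $X$ be uniform on $\mathcal Q$, and let $\check X$ be any randomized estimator. For each value of $\check X$, the set $\{X\in\mathcal Q:\dist(\check X,X)\le r\}$ occupies a fraction at most $(Cr)^{nd}$ of $\mathcal Q$, by \eqref{ball}. The Cauchy--Schwarz inequality now gives
\[
\Pb\{\dist(\check X,X)\le r\}\le e^{Cn}(Cr)^{nd/2}\le1/2
\]
for a small constant $r$. This proves the lower bound.

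Let $E=Y-P_0$. Hoeffding's inequality and a net of the sphere give
\begin{equation}\label{noise}
\Pb_0(\|E\|_2>C\sqrt{nu})\le e^{-nu}\qquad(u\ge1).
\end{equation}
The adjacency spectral embedding minimizes $\|Y-XX\T\|\F$. For this minimizer, $G=XX\T-P_0$ has rank at most $2d$, and $\|G\|\F^2\le2\langle E,G\rangle\le2\sqrt{2d}\,\|E\|_2\|G\|\F$. The upper bound follows from \eqref{tu} and \eqref{noise}.
\end{proof}

\section{Proofs for Section 3}

We measure the freedom of vertex $i$ by the symmetric convex body
\[
B_i=\{h\in\R^d:\psi_i(h)\le1\},\qquad \psi_i(h)=\sum_j\varphi_{ij}(h\cdot z_j),
\]
and put $V=\prod_i\vol(B_i)$. A bound $\psi_i(h)\le C$ is equivalent to $h\in CB_i$, with a different constant. Since $v(p_{ij})\le|z_i|$, we have
$\lambda n\,\varphi_{|z_i|}(|h|)\le\psi_i(h)\le n|h|$. By \eqref{phi},
\begin{equation}\label{radius}
\{|h|\le1/n\}\subset B_i\subset\big\{|h|\le C(\sqrt{|z_i|/n}+1/n)\big\}\subset\{|h|\le C_1/\sqrt n\}.
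\end{equation}
If $p_{ij}>1/2$, then $|z_i-z_j|^2\le2(1-p_{ij})=2v(p_{ij})$, so
\begin{equation}\label{nearone}
\varphi_{ij}\{h\cdot(z_i-z_j)\}\le2|h|^2 .
\end{equation}
The volume $V$ will cancel between the numerator and the denominator of the posterior.

\subsection{A lower bound for the denominator}

\begin{lemma}\label{rotate}
If $d=3$ and $\delta>0$, there is $W\in\Od$ such that $X_0W\in\X^n$ and every row of $X_0W$ has two coordinates that are at least $\delta/8$.
\end{lemma}
\begin{proof}
Call a row axial if two of its coordinates are below $\delta/4$. If no row is axial, take $W=I$. Otherwise permute the columns so that some row $z_i$ has $z_{i2},z_{i3}<\delta/4$. For every $j$, the bound $p_{ij}\ge\delta$ gives $z_{i1}z_{j1}\ge\delta/2$. In particular $z_{j1}\ge\delta/2$, so all axial rows are small in the same two coordinates.

Let $s$ be the least first coordinate of an axial row. Then $1\ge z_{j1}\ge\delta/(2s)$ for all $j$. Choose $\theta\in(0,\pi/2)$ with $\sin\theta=\delta/(8s)\le1/4$, and map each row to
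\[
(z_{j1}\cos\theta-z_{j2}\sin\theta,\ \ z_{j2}\cos\theta+z_{j1}\sin\theta,\ \ z_{j3}).
\]
As $\cos\theta\ge3/4$, the first coordinate is at least $\delta/(4s)\ge\delta/4$. For an axial row, the second coordinate is at least $s\sin\theta=\delta/8$. For any other row, one of the last two coordinates is at least $3\delta/16$.
\end{proof}

\begin{lemma}\label{mass}
With $\Pb_0$-probability at least $1-e^{-n}$, we have $D_n\ge e^{-CnL}V$.
\end{lemma}
\begin{proof}
Rotating $X_0$ within $\X^n$ changes neither $D_n$ nor $V$. So when $d=3$ and $\delta>0$, we may assume that $X_0$ has the property in Lemma \ref{rotate}. Put $\kappa=e^{1-L}$.

\emph{Step 1: the orthant.} We find sets $T_i\subset(z_i+CB_i)\cap\R_+^d$ with $\vol(T_i)\gtrsim\kappa^d\vol(B_i)$.

The set $z_i+\{h\ge0:|h|\le1/n\}$ has volume of order $n^{-d}$. By \eqref{radius}, it suffices if $|z_i|\le1/n$. It also suffices if $d\ge3$ and $\delta\le1/n$, since then $\kappa\le n^{-1/2}$. Exclude these cases.

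If $d\le2$, then $B_i$ has radius $O(|z_i|)$, so the largest coordinate of $z_i$ stays nonnegative on $z_i+cB_i$. If $d=3$, then $\kappa/\sqrt n\le\delta$, so two coordinates stay nonnegative on $z_i+c\kappa B_i$. In both cases at most one sign constraint remains. By symmetry, it removes at most half of the volume.

If $d\ge4$, let $u=\one$ when $|z_i|\le1/2$, and otherwise let $u$ be the projection of $\one$ onto $z_i^\perp$. Take
\[
T_i=z_i+\sqrt\delta\,(B_i+C_1n^{-1/2}u).
\]
By \eqref{radius}, each of its points is the sum of $\{1-O(n^{-1/2})\}z_i$ and a nonnegative vector. Its volume is $\delta^{d/2}\vol(B_i)\ge\kappa^d\vol(B_i)$. Finally, $\psi_i(\sqrt{\delta/n}\,u)\le C$. Indeed, terms with $p_{ij}\le1/2$ have $v(p_{ij})\ge\delta$, and the other terms, which occur only when $u\perp z_i$, are bounded by \eqref{nearone}.

\emph{Step 2: the unit ball.} If $|z_i|\le3/4$, then $T_i\subset\X$ already. Otherwise let $b=\max_{h\in B_i}h\cdot z_i$, attained at $h_*$. By \eqref{radius}, $1/n\lesssim b\lesssim n^{-1/2}$. We claim that $\psi_i(bz_i)\le C$. If $p_{ij}\le1/2$, then $\varphi_{ij}(bp_{ij})\le b^2\lesssim1/n$. If $p_{ij}>1/2$, then \eqref{phi} and \eqref{nearone} give
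\[
\varphi_{ij}(bp_{ij})\le\varphi_{ij}(h_*\cdot z_i)\le2\varphi_{ij}(h_*\cdot z_j)+4|h_*|^2 .
\]
Summing over $j$ proves the claim. Every $x\in T_i$ has $|x|^2\le1+C_2b$ for a constant $C_2$. Replace $T_i$ by $(1-C_2b)T_i$. The new set lies in $\X$, lies in $z_i+CB_i$ by the claim, and has at least half the previous volume.

\emph{Step 3: the likelihood.} Let $T=\prod_i\frac12(z_i+T_i)\subset\X^n$. For $X\in T$, the number $q_{ij}$ is the average of $p_{ij}$ and three numbers in $[0,1]$. So Lemma \ref{scalar}(iii) applies. With $h_i=x_i-z_i\in CB_i$, it gives
\[
\chi(X)\le16\Phi(X)\lesssim\sum_i\psi_i(h_i)+\sum_{i,j}|h_i||h_j|\lesssim n .
\]
Also $\Pi(T)\ge e^{-Cn}\kappa^{nd}V$. Apply Lemma \ref{evidence}.
\end{proof}

\subsection{An upper bound for volumes}

For matrices $H\in\R^{n\times d}$ with rows $h_i$, define
\[
\mathcal H(R)=\Big\{H:\ \|H\|\F^2\le R,\ \ \sum_{i,j}\varphi_{ij}(h_i\cdot z_j+z_i\cdot h_j)\le nR\Big\}.
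\]
The two terms inside $\varphi_{ij}$ can cancel, so the rows cannot be bounded separately. We integrate them out one at a time, in a well-chosen order.

\begin{lemma}\label{volume}
For $R\ge2$, we have $\vol\mathcal H(R)\le R^{Cn}V$.
\end{lemma}
\begin{proof}
For an ordering $\prec$ of the vertices, put
\[
\psi_i^\prec(h)=|h|+\sum_{j\prec i}\varphi_{ij}(h\cdot z_j),\qquad B_i^\prec=\{\psi_i^\prec\le1\}.
\]
We first show that some ordering satisfies
\begin{equation}\label{order}
\prod_i\vol(B_i^\prec)\le C^nV .
\end{equation}
Choose the ordering uniformly at random, and fix $i$. The number $k$ of predecessors of $i$ is uniform on $\{0,\dots,n-1\}$. Given $k$, they form a uniform $k$-subset of the other vertices. Suppose $k\ge n^{3/4}$, and let
\[
g(h)=\frac{n-1}k\sum_{j\prec i}\varphi_{ij}(h\cdot z_j).
\]
For $h\in\partial B_i$, the terms $\varphi_{ij}(h\cdot z_j)$ sum to one over all $j$, and each is $O(n^{-1/2})$ by \eqref{radius}. So $g(h)$ has mean $1-O(n^{-1/2})$ and variance $O\{(n/k)n^{-1/2}\}=O(n^{-1/4})$.

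Take a $1/32$-net of $\partial B_i$, of size at most $65^d$, in the norm whose unit ball is $B_i$. By Chebyshev's inequality, $1/2\le g\le2$ on the net with probability $1-O(n^{-1/4})$. The convex hull of the net contains $B_i/2$. On this event, convexity therefore gives $g\le2$ on $B_i/2$ and $g\le1/8$ on $B_i/32$. By \eqref{phi}, $g\ge1/8$ on all of $\partial B_i$. Hence $B_i^\prec\subset(8n/k)B_i$.

In every other case, $\vol(B_i^\prec)\le n^d\vol(B_i)$, because $B_i^\prec$ lies in the unit ball. Thus
\[
\E\log\frac{\vol(B_i^\prec)}{\vol(B_i)}\le\frac dn\sum_{k=1}^{n-1}\log\frac{8n}k+Cn^{-1/4}\log n\le C .
\]
Summing over $i$ proves \eqref{order}. Fix such an ordering.

For $H\in\mathcal H(R)$, let $r_i$ be the least positive integer such that
\begin{equation}\label{rowbudget}
|h_i|+\sum_{j\prec i}\varphi_{ij}(h_i\cdot z_j+z_i\cdot h_j)\le r_i .
\end{equation}
Then $\sum_ir_i\le3nR$, which leaves at most $(3eR)^n$ possible sequences $(r_i)$. Fix the sequence and the rows preceding $i$. By \eqref{phi}, two solutions $h_i,h_i'$ of \eqref{rowbudget} satisfy $\psi_i^\prec(h_i-h_i')\le4r_i$. The solution set therefore lies in a translate of $4r_iB_i^\prec$. Fubini's theorem and the inequality of arithmetic and geometric means give
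\[
\vol\mathcal H(R)\le(3eR)^n(12R)^{nd}\prod_i\vol(B_i^\prec).\qedhere
\]
\end{proof}

\subsection{Tests and posterior contraction}

Write $\Hel^2(X,X')=\sum_{i\le j}\Hel^2(x_i\cdot x_j,\,x_i'\cdot x_j')$. We use the Le Cam--Birg\'e tests for product measures (Ghosal and van der Vaart, 2007, Lemma 2). For every $X_1$, there is a test of $X_0$ against $\{X:\Hel(X,X_1)\le\Hel(X_0,X_1)/18\}$ whose two error probabilities are at most $\exp\{-c\Hel^2(X_0,X_1)\}$.

\begin{proposition}\label{contraction}
There is a constant $M$ such that $\E_0\Pi\{\Phi(X)>MnL\mid Y\}\le2e^{-n}$.
\end{proposition}
\begin{proof}
For $R\ge2$, let $S_R=\{X\in\X^n:nR<\Phi(X)\le2nR\}$. Fix an $n^{-1/2}$-net of $\Od$. By \eqref{phidist}, for each $X\in S_R$ there is $W$ in the net such that $H=XW-X_0$ has $\|H\|\F^2\lesssim R$. Now
\[
q_{ij}-p_{ij}=h_i\cdot z_j+z_i\cdot h_j+h_i\cdot h_j,\qquad \sum_{i,j}|h_i\cdot h_j|\le n\|H\|\F^2 .
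\]
So $H\in\mathcal H(CR)$, and Lemma \ref{volume} gives $\Pi(S_R)\le R^{Cn}V$.

Let $\mathcal B=\prod_iB_i$. For each $W$, choose among the matrices $H$ just obtained a maximal family whose pairwise differences lie outside $\mathcal B$. The sets $H+\mathcal B/2$ are disjoint, and they lie in $\mathcal H(C'R)$ for a constant $C'$. By Lemma \ref{volume}, the families have at most $R^{Cn}$ members in total. Thus $S_R$ is covered by at most $R^{Cn}$ cells, each with a centre $X\in S_R$, in which every $X'$ satisfies $G=(X'-X)W\in\mathcal B$.

For such a pair,
\[
q'_{ij}-q_{ij}=g_i\cdot z_j+z_i\cdot g_j+g_i\cdot h_j+h_i\cdot g_j+g_i\cdot g_j .
\]
Since $\sum_i|g_i|\lesssim\sqrt n$ and $\sum_j|h_j|\lesssim\sqrt{nR}$, we get $\sum_{i,j}\varphi_{ij}(q'_{ij}-q_{ij})\lesssim n\sqrt R$. Lemma \ref{scalar} and the Cauchy--Schwarz inequality give
\[
\Hel^2(X,X')\lesssim n\sqrt R+(n\sqrt R\cdot nR)^{1/2}\lesssim nR^{3/4},\qquad \Hel^2(X_0,X)\gtrsim nR .
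\]
When $R$ exceeds a large constant, the test above therefore applies to each cell. The maximum of these tests has type I error at most $R^{Cn}e^{-cnR}$, and type II error at most $e^{-cnR}$ on $S_R$.

Let $\Xi$ be the event in Lemma \ref{mass}. Fubini's theorem yields
\[
\E_0\{1_\Xi\,\Pi(S_R\mid Y)\}\le R^{Cn}e^{-cnR}+\frac{\Pi(S_R)\,e^{-cnR}}{e^{-CnL}V}\le e^{-cnR/2}
\]
for $R\ge ML$, if $M$ is large. Sum over $R=2^mML$, $m\ge0$, and add $\Pb_0(\Xi^c)\le e^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The first assertion follows from Proposition \ref{contraction} and \eqref{phidist}. Jensen's inequality gives $\E_0\|\widetilde P-P_0\|\F^2\lesssim nL+n^2e^{-n}$. The matrix $\widehat X\widehat X\T$ is a best rank-$d$ approximation of $\widetilde P$, so $\|\widehat X\widehat X\T-P_0\|\F\le2\|\widetilde P-P_0\|\F$. Apply \eqref{tu}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
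The upper bounds follow from Theorem \ref{upper}, since $\ell\le4$ on $\X^n$. If $d\le2$ or $L<L_0$, the lower bounds follow from Proposition \ref{minimax}, because a posterior draw is a randomized estimator. Otherwise take $c_d\le\lambda_d$, and apply \eqref{errloss} and Theorem \ref{lower}, proved below, with $K=\lfloor cL\rfloor$.
\end{proof}

\section{Proofs for Section 4}

Let $X_0$ be the block model of Section 4. We take $L_0\ge2$ so large that $t$ is below any required constant depending on $d$. We may assume $K\le L$. Set
\[
\sigma=n^{-1/2},\qquad\tau=\sqrt{t/n}.
\]
Since $16/n\le t\le1$, we have $\max(1/n,\,t\sigma)\le\tau\le\min(t,\sigma)$.

Every product $w_a\cdot w_b$ either lies in $[1,4]$ or lies in $[t,3t]$. In the second case we call the pair $(a,b)$ \emph{weak}. The only weak pair that involves block 1 is $(1,2)$. The vectors $u_k$ have all coordinates at least $t$, and $1-2dt\le|u_k|\le1-dt$. It follows that $\delta_n\le p_{ij}\le1-\delta_n$ for all $i,j$. Each large block has at least $cn$ vertices, and the $w_a$ span $\R^d$ even at $t=0$. Hence $X_0\in\Theta_n(\lambda_d,\delta)$ for some $\lambda_d>0$. Note also that $n_1\ge n/4$ when $d=3$, and $n-n_1\le n/(4d)$ when $d\ge4$.

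\subsection{A wrong orientation with large volume}

Define $\nu=n_1+n_2$ if $d=3$, and $\nu=n_1+d(n-n_1)$ if $d\ge4$.

\begin{lemma}\label{fat}
There is $T\subset\X^n$ with $\vol(T)\ge\sigma^{nd}(\tau/\sigma)^\nu$ on which $\chi\le CnK$.
\end{lemma}
\begin{proof}
Consider the orthogonal map
\[
Fx=\big((x_1+x_2)/\sqrt2,\ (x_1-x_2)/\sqrt2,\ x_3,\dots,x_d\big).
\]
Every $Fw_a$ is nonnegative, and $Fw_2=\sqrt2e_1+te_3$. For $i\notin J$, let $x_i=Fz_i+h_i$, where $h_i$ ranges over the following box:
\[
\begin{array}{c|ccc}
 & i\in I_1 & i\in I_2 & \text{other large blocks}\\\hline
d=3 & [0,\tau]\times[0,\sigma]^2 & [0,\sigma]^2\times[0,\tau] & [0,\sigma]^3\\
d\ge4 & [0,\tau]\times[0,\sigma]^{d-1} & [0,\tau]^d & [0,\tau]^d
\end{array}
\]
For $i\in J$, let $x_i$ range over $[1/(4d),1/(2d)]^d$. This defines $T$, and the volume bound is immediate.

For $i,j\notin J$ we have $p_{ij}\le q_{ij}\le1/2$. If their blocks do not form a weak pair, then $p_{ij}\ge1/16$ and $q_{ij}-p_{ij}\lesssim\sigma$. If they do, then $p_{ij}\ge t/16$ and $q_{ij}-p_{ij}\lesssim\tau$. For the pair $(1,2)$, this last bound holds because $h_i\cdot Fz_j\lesssim\tau+t\sigma$, $Fz_i\cdot h_j\lesssim\tau$ and $h_i\cdot h_j\lesssim\sigma^2$, where $i\in I_1$ and $j\in I_2$. Any other weak pair has $d\ge4$ and $|h_i|,|h_j|\lesssim\tau$. So each pair outside $J$ contributes $O(1/n)$ to $\chi$.

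The $O(nK)$ pairs that meet $J$ have $1/(16d)\le q_{ij}\le1/2$, and each contributes $O(1)$.
\end{proof}

\subsection{The true orientation has small volume}

For $d\ge4$, define
\[
f(m)=m_1\cdot m_2+m_3\cdot m_4-m_2\cdot m_3 .
\]
It involves only weak pairs, and $f(w)=t+2t-3t=0$.

\begin{lemma}[Rigidity]\label{rigid}
Let $d\ge4$. There is $\epsilon>0$, depending only on $d$, with the following property. Suppose $t\le\epsilon$, and let $Q\in\Od$ satisfy $\|Q-I\|_2\le\epsilon$. Suppose $m_a\ge0$ and $|m_a-Qw_a|\le\eta$ for every large block $a$. Then
\[
m_{11}+m_{12}\lesssim|f(m)|+t\eta+\eta^2 .
\]
\end{lemma}
\begin{proof}
By the inverse function theorem, $Q=Ue^A$. Here $U$ rotates the first two coordinates by an angle $O(\epsilon)$, and $A$ is skew-symmetric with $A_{12}=0$ and $\|A\|_2=O(\epsilon)$. Let $w_a^\circ$ be $w_a$ at $t=0$. Let $\mathcal Z$ be the set of pairs $(a,k)$ for which $w_{ak}=0$ and either $k\ge3$ or $w_{a1}=w_{a2}=0$.

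\emph{Claim: if $A$ is skew-symmetric, $A_{12}=0$, and $(Aw_a^\circ)_k\ge0$ for all $(a,k)\in\mathcal Z$, then $A=0$.}

The pairs $(1,1),(1,2),(2,4),(3,4),(4,3)$ give the nonnegative numbers
\[
A_{13}+A_{14},\quad A_{23}+A_{24},\quad -A_{14}-A_{24},\quad -A_{34},\quad A_{34}-A_{13}-A_{23}.
\]
Their sum is zero, so all five vanish. Thus $A_{34}=0$ and $A_{13}=-A_{14}=A_{24}=-A_{23}$. The pairs $(5,3)$ and $(6,4)$ give $-A_{13}\ge0$ and $A_{13}\ge0$. So the leading $4\times4$ block of $A$ vanishes.

Let $k\ge5$. The vectors $w_1+e_k$, $w_4+e_k$ and $w_3+e_k$ now give $A_{1k},A_{2k},A_{3k},A_{4k}\ge0$. The pairs $(1,k)$ and $(4,k)$ give $A_{3k}+A_{4k}\le0$ and $A_{1k}+A_{2k}+A_{4k}\le0$. So these four entries vanish. Finally, $w_1+e_k$ gives $A_{lk}\ge0$ for all distinct $k,l\ge5$, and skew-symmetry proves the claim.

By the claim and compactness, $\min_{\mathcal Z}(Aw_a^\circ)_k\le-c\|A\|_2$ for every skew-symmetric $A$ with $A_{12}=0$. For $(a,k)\in\mathcal Z$ we have $(Uw_a)_k=0$, and hence
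\[
-\eta\le(Qw_a)_k=(Aw_a^\circ)_k+O(\epsilon\|A\|_2).
\]
For small $\epsilon$, it follows that $\|A\|_2\lesssim\eta$. Thus $U\T m_a=w_a+\xi_a$ with $|\xi_a|\lesssim\eta$.

The function $f$ is invariant under rotations. Its gradients at $w$ with respect to $m_1,\dots,m_4$ are
\[
(1,1,t,0),\qquad(-t,-t,0,1),\qquad(0,0,-t,1),\qquad(t,t,1,0),
\]
padded with zeros. Therefore
\[
f(m)=\xi_{11}+\xi_{12}+\xi_{24}+\xi_{34}+\xi_{43}+O(t\eta+\eta^2).
\]
The terms $\xi_{24},\xi_{34},\xi_{43}$ equal $m_{24},m_{34},m_{43}$, which are nonnegative. Also $\xi_{11}+\xi_{12}=m_1\cdot U(e_1+e_2)\ge(m_{11}+m_{12})/2$. This proves the lemma.
\end{proof}

Take this $\epsilon$ when $d\ge4$, and $\epsilon=1/10$ when $d=3$. Let $M$ be as in Proposition \ref{contraction}. By \eqref{phidist}, there is a constant $M'$ such that every $X\in\X^n$ with $\Phi(X)\le MnL$ satisfies
\begin{equation}\label{align}
\|X-X_0Q\T\|\F^2\le M'L
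\end{equation}
for some $Q\in\Od$. Let $S$ be the set of $X\in\X^n$ for which $\Phi(X)\le MnL$ and \eqref{align} holds with some $Q$ satisfying $\|Q-I\|_2\le\epsilon$.

\begin{lemma}\label{thin}
We have $\vol(S)\le L^{Cn}e^{-nL/4}\vol(T)$.
\end{lemma}
\begin{proof}
We use the formula for the volume of an $\ell_1$ ball, in the form
\begin{equation}\label{lone}
\vol\Big\{y\in\R^N:\sum_\alpha\frac{|y_\alpha-y_\alpha^*|}{s_\alpha}\le uN\Big\}\le(2eu)^N\prod_\alpha s_\alpha .
\end{equation}
Let $X\in S$, and put $m_a=(4/n_a)\sum_{i\in I_a}x_i\ge0$. By \eqref{align}, $|m_a-Qw_a|\lesssim\sigma\sqrt L$.

Let $(a,b)$ be a weak pair, with edge probability $p=w_a\cdot w_b/16\lesssim t$. Jensen's inequality over $j\in I_b$ gives
\[
\sum_{i\in I_a}\varphi_p(x_i\cdot m_b/4-p)\le\Phi(X)/n_b\lesssim L .
\]
By \eqref{phi} and the Cauchy--Schwarz inequality,
\begin{equation}\label{weak}
\sum_{i\in I_a}|x_i\cdot m_b-4p|\lesssim L+\sqrt{ntL}\lesssim n\tau L,
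\qquad\text{so}\qquad|m_a\cdot m_b-w_a\cdot w_b|\lesssim\tau L .
\end{equation}
Round $Q$ to a point $\bar Q$ of a $\sigma$-net, which allows $n^C$ choices. Then \eqref{align} gives
\begin{equation}\label{crude}
\sum_{i,k}|x_{ik}-(\bar Qz_i)_k|\lesssim n\sigma L .
\end{equation}

\emph{The case $d\ge4$.} By \eqref{weak}, $|f(m)|\lesssim\tau L$. Lemma \ref{rigid} with $\eta=C\sigma\sqrt L$ gives $m_{11}+m_{12}\lesssim\tau L$. That is,
\[
\sum_{i\in I_1}(x_{i1}+x_{i2})\lesssim n\tau L .
\]
Apply \eqref{lone} with scale $\tau$ for these $2n_1$ nonnegative coordinates, and with scale $\sigma$ for the others, using \eqref{crude}. We obtain $\vol(S)\le L^{Cn}\sigma^{nd}(\tau/\sigma)^{2n_1}$. Now $2n_1-\nu=n_1-d(n-n_1)\ge n/2$ and $(\tau/\sigma)^2=t=16e^{1-L}$. Comparison with Lemma \ref{fat} proves the bound.

\emph{The case $d=3$.} Here $m_{21},m_{22},m_{13}\ge1/2$. By nonnegativity and \eqref{weak},
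\[
\sum_{i\in I_1}x_{i2}\le2\sum_{i\in I_1}x_i\cdot m_2\lesssim nt+n\tau L\lesssim ntL .
\]
Round $m_1,m_2$ to points $\bar m_1,\bar m_2$ of a $1/n$-net, again with $n^C$ choices. The first bound in \eqref{weak} remains valid, since $n\tau\ge1$. For each choice, use the linear coordinates
\[
(x_i\cdot\bar m_2,\ x_{i2},\ x_{i3})\ \text{ with scales }(\tau,t,\sigma)\text{ on }I_1,\qquad
(x_{i1},\ x_{i2},\ x_i\cdot\bar m_1)\ \text{ with scales }(\sigma,\sigma,\tau)\text{ on }I_2 .
\]
Their Jacobians are $\bar m_{21}$ and $\bar m_{13}$, both at least $1/4$. Use scale $\sigma$ in all other rows. Then \eqref{lone}, \eqref{weak} and \eqref{crude} give
\[
\vol(S)\le L^{Cn}\sigma^{3n}(\tau/\sigma)^{n_1+n_2}(t/\sigma)^{n_1}.
\]
Since $t/\sigma=16e^{1-L}$ and $n_1\ge n/4$, the bound follows.
\end{proof}

\subsection{The misplaced vertices}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $S^*$ be the union of the $d!$ sets obtained from $S$ by permuting columns. Lemmas \ref{evidence}, \ref{fat} and \ref{thin} give
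\[
\E_0\Pi(S^*\mid Y)\le e^{-n}+\exp\{n(CK+C\log L-L/4)\}\le2e^{-n},
\]
provided that $K\le cL$ with $c$ small, and $L\ge L_0$ with $L_0$ large. Put $\mathcal G=\{X\in\X^n:\Phi(X)\le MnL\}\setminus S^*$. By Proposition \ref{contraction},
\begin{equation}\label{good}
\E_0\Pi(\mathcal G^c\mid Y)\le4e^{-n}.
\end{equation}

Let $X\in\mathcal G$, and let $Q$ satisfy \eqref{align}. Then $Q$ is at distance more than $\epsilon$ from every permutation matrix. The only nonnegative orthogonal matrices are the permutation matrices. By compactness, some entry satisfies $Q_{lk}\le-\epsilon'$, where $\epsilon'>0$ depends only on $d$. For small $t$ this gives $(Qu_k)_l\le-\epsilon'/2$, whereas $x_{il}\ge0$. So, with $y_i=Q\T x_i$,
\begin{equation}\label{moved}
|y_i-z_i|\ge\epsilon'/2\qquad\text{for all $K$ vertices $i$ of the $k$th small block.}
\end{equation}

The index $k$ can depend on $X$, so we must rule out cancellation in the posterior mean. We use the fact that the small blocks lie near the unit sphere. Put $Z=X_0(X_0\T X_0)^{-1}$, so that $\|Z\|_2\le(\lambda_dn)^{-1/2}$ and $P_0Z=X_0$. Define the affine functional
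\[
\Lambda(P)=\sum_{i\in J}\{(P_0-P)Zz_i\}_i .
\]
By the Cauchy--Schwarz inequality, every $X\in\R^{n\times d}$ satisfies
\begin{equation}\label{cs}
\Lambda(XX\T)^2\le(dK/\lambda_d)\err_J(X).
\end{equation}
For $X\in\mathcal G$, write $XQ=X_0+H$. Then $XX\T Z=(X_0+H)(I+H\T Z)$ and $\|H\T Z\|_2\lesssim\sqrt{L/n}$. Hence
\[
\Lambda(XX\T)=\sum_{i\in J}z_i\cdot(z_i-y_i)+O(K\sqrt{L/n}).
\]
For $i\in J$ we have $|y_i|\le1$ and $|z_i|^2\ge1-4dt$, so
\[
z_i\cdot(z_i-y_i)=\tfrac12(|z_i-y_i|^2+|z_i|^2-|y_i|^2)\ge\tfrac12|z_i-y_i|^2-2dt .
\]
Together with \eqref{moved}, this gives $\Lambda(XX\T)\ge c_1K$ on $\mathcal G$, where $c_1=\epsilon'^2/16$, for small $t$ and large $n$. The assertion about the posterior follows from \eqref{good} and \eqref{cs}.

By Markov's inequality, $\Pi(\mathcal G^c\mid Y)\le e^{-n/2}$ with probability at least $1-4e^{-n/2}$. Work on this event. Since $|\Lambda(XX\T)|\lesssim K$ on all of $\X^n$, we have $\Lambda(\widetilde P)\ge c_1K/2$. It remains to truncate $\widetilde P$ to rank $d$. Let $N$ be the projection onto the orthogonal complement of the columns of $X_0$. The matrix $\widetilde P-\widehat X\widehat X\T$ is positive semidefinite, and Ky Fan's principle bounds its trace by
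\[
\operatorname{tr}(N\widetilde P)=\int\|NX\|\F^2\,\Pi(\mathrm dX\mid Y)\le\int\dist^2(X,X_0)\,\Pi(\mathrm dX\mid Y)\lesssim L .
\]
Therefore $|\Lambda(\widehat X\widehat X\T)-\Lambda(\widetilde P)|\lesssim KL/\sqrt n$, and $\Lambda(\widehat X\widehat X\T)\ge c_1K/4$ for large $n$. Apply \eqref{cs}. Finally, decrease $c$ so that it serves in all the assertions, and increase $L_0$ so that $cL_0\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rowwise}]
Fix $\delta>0$ with $1+\log(1/\delta)\ge L_0$, and take $K=1$. For large $n$, the block positions do not depend on $n$, and the block proportions converge. So \eqref{XX} holds. Apply Theorem \ref{lower} and \eqref{errloss}.
\end{proof}

\section{Proofs for Section 5}

\begin{proof}[Proof of Proposition \ref{gauss}]
By \eqref{noise}, it suffices to work on the event $\|E\|_2\le C\sqrt n$. Put $G=XX\T-P_0$. The logarithm of the pseudo-likelihood ratio is $\langle E,G\rangle-\|G\|\F^2/2$, and $|\langle E,G\rangle|\le C\sqrt n\,\|G\|\F$. So this logarithm lies between $-\|G\|\F^2-Cn$ and $-\|G\|\F^2/4+Cn$.

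On the ball $\|X-X_0\|\F\le1$, we have $\|G\|\F\le3\sqrt n$, and the Gaussian prior density is at least $e^{-Cn}$. The normalizing integral is therefore at least $e^{-Cn}n^{-nd/2}$. For $R\ge1$, the bounds \eqref{tu} and \eqref{ball} show that the integral over $\{R<\dist^2(X,X_0)\le2R\}$ is at most $e^{Cn-cnR}(R/n)^{nd/2}$. The ratio is at most $e^{-cnR/2}$ once $R$ exceeds a large constant $R_0$. Summing over $R=2^mR_0$, $m\ge0$, gives at most $e^{-n}$ if $R_0$ is large enough.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Athreya, A., Fishkind, D. E., Tang, M., Priebe, C. E., Park, Y., Vogelstein, J. T., Levin, K., Lyzinski, V., Qin, Y., and Sussman, D. L. (2018). Statistical inference on random dot product graphs: a survey. \emph{Journal of Machine Learning Research}, 18(226):1--92.
\item Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics}, 2:1281--1299.
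\item Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \emph{Annals of Statistics}, 35:192--223.
\item Hayashi, N., Maeda, Y., and Esaki, Y. (2026). Singularities of non-negative matrix factorization and their application to Bayesian inference. arXiv:2609.34043.
\item Hayashi, N. and Watanabe, S. (2017). Upper bound of Bayesian generalization error in non-negative matrix factorization. \emph{Neurocomputing}, 266:21--28.
\item Krone, R. and Kubjas, K. (2021). Uniqueness of nonnegative matrix factorizations by rigidity theory. \emph{SIAM Journal on Matrix Analysis and Applications}, 42:134--164.
\item Loyal, J. D. (2025). Generalized Bayesian inference for dynamic random dot product graphs. arXiv:2509.19748.
\item Lyzinski, V., Sussman, D. L., Tang, M., Athreya, A., and Priebe, C. E. (2014). Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. \emph{Electronic Journal of Statistics}, 8:2905--2922.
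\item Sussman, D. L., Tang, M., and Priebe, C. E. (2014). Consistent latent position estimation and vertex classification for random dot product graphs. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 36:48--57.
\item Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.
\item Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. In \emph{International Conference on Machine Learning}, pages 964--973.
\item Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\item Wu, D. and Xie, F. (2022). Statistical inference of random graphs with a surrogate likelihood function. arXiv:2207.01702.
\item Xie, F. and Xu, Y. (2020). Optimal Bayesian estimation for random dot product graphs. \emph{Biometrika}, 107:875--889. Preprint arXiv:1904.12070.
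\item Xie, F. and Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. \emph{Journal of the American Statistical Association}, 118:651--664.
\item Yan, H. and Levin, K. (2023). Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942.
\item Young, S. J. and Scheinerman, E. R. (2007). Random dot product graph models for social networks. In \emph{Algorithms and Models for the Web-Graph}, pages 138--149. Springer.
\end{list}
\end{document}
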